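# Minimax design-based inference from adaptive experiments without variance convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based Wald inference from adaptive experiments allows nonexchangeable units, but it needs the conditional variance of the estimator to concentrate. Bandit algorithms need not have this property. We determine what is possible without it. First, we construct a randomized confidence interval for a scalar contrast that is asymptotically valid under every adaptive design and every adaptive outcome estimator, subject only to a joint condition on fourth moments and overlap. Its expected length is a prescribed function of the estimated variance over a finite range, and its coverage guarantee is an explicit Brownian probability. Second, we prove that no interval procedure has a better guarantee, even when the design is known to be the batched two-armed $\epsilon$-greedy algorithm. The two bounds meet, over populations with bounded fourth moments, as $\epsilon\to0$ with a growing number, at most $1/\epsilon$, of large batches. In this regime no constant multiple of the Wald length suffices for validity. With between $\epsilon^{-1/2}$ and $\epsilon^{-1}$ batches and a floor on the variance estimate, the sharp critical value at level $1-\alpha$ is asymptotic to $(1-\alpha)\{2\log\log(1/\epsilon)\}^{1/2}$. The proof shows that fixed potential outcomes can make $\epsilon$-greedy carry out a stopping rule based on the unobserved estimation error, while revealing almost nothing else about that error.

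**Keywords:** Confidence sequence; Finite population; Minimax coverage; Multi-armed bandit; Price of adaptivity.

## 1 Introduction

In an adaptive experiment, the outcomes observed so far influence the treatment probabilities of later units. Bandit algorithms are the leading example. They favor the arm that currently looks best and keep a small probability on the others. When the experiment ends, the analyst usually wants a confidence interval for the average treatment effect among the units that took part.

The difficulty is that the precision of the estimate is random and can depend on the estimation error. Zhang et al. (2020) showed that this destroys normality in batched bandits. Hadad et al. (2021) and Bibaut et al. (2021) restored normality for identically distributed units by reweighting them. Because reweighting is biased when units drift over time, Li and Zhao (2026) treated the potential outcomes as fixed and developed Wald inference from the unweighted augmented inverse-propensity-weighted (AIPW) estimator. Their central limit theorem assumes *variance convergence*: the sum of the conditional variances must concentrate around its mean. Sengupta et al. (2025) imposed a related stability condition. Saco (2026) argued that studentization makes such conditions unnecessary for identically distributed units. Confidence sequences avoid them by using wider intervals (Howard et al., 2021; Ham et al., 2023; Waudby-Smith et al., 2024; Mathis and Waudby-Smith, 2026).

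A confidence sequence, however, protects against every stopping rule, whereas the analyst of a bandit faces one known algorithm and one fixed sample size. This leaves two questions. Does reweighting have a design-based counterpart, that is, an interval of about the Wald length that needs no variance convergence? If not, how long must a valid interval be? We answer both in the minimax sense.

**An interval for arbitrary adaptive designs.** We continue the estimation error with a simulated Brownian motion and intersect the intervals that arise along this imaginary future. Theorem 1 bounds the coverage from below by an explicit Brownian probability $\gamma$, up to an error that vanishes under a condition on fourth moments and overlap. Neither the design nor the outcome estimator needs to be stable.

The construction uses the conditional probability of later rejection, a familiar tool in flexible trial design (Müller and Schäfer, 2004; Koning and van Meer, 2025). It also uses external randomization, as do Ramdas and Manole (2023). In its simplest case it pads the variance to a fixed total, a device from proofs of martingale limit theorems (Bolthausen, 1982). Our contribution here is a choice of boundaries that is exactly optimal for a prescribed expected length.

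**A matching bound for a known, standard algorithm.** Theorem 2 shows that no interval procedure of the same expected length can guarantee more than $\gamma+\eta$, for any $\eta>0$. It holds under two-armed $\epsilon$-greedy with sufficiently many large batches and sufficiently small $\epsilon$. The procedure may use any estimator and full knowledge of the algorithm. In this limit, $\epsilon$-greedy is therefore least favorable among all adaptive designs (Theorem 3), and the first question has a negative answer (Theorem 4 and Corollary 1).

The closest earlier lower bounds that we know concern procedures valid at all stopping times (Farrell, 1964; Ramdas et al., 2020) or specially constructed regression designs (Khamaru et al., 2021). Here the algorithm is given, and only the potential outcomes may be chosen, once and for all before the experiment. The way they conceal information borrows the ideas of the wiretap channel (Wyner, 1975) and oblivious transfer (Even et al., 1985).

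**Notation.** We write $\mathbb 1(\cdot)$ for an indicator, $x_+=\max(x,0)$, and $*$ for convolution. The $\mathcal N(0,v)$ density is $\phi_v$, and $W$ is a standard Brownian motion. Constants denoted by $C$ may change from line to line. All proofs are in the Supplementary Material.

## 2 Setting

### 2.1 Adaptive randomization

Units $t=1,\ldots,T$, with $T\ge2$, have fixed covariates and fixed potential outcomes $Y_t(z)$ for arms $z=1,\ldots,K$. Unit $t$ receives arm $Z_t$ and reveals $Y_t=Y_t(Z_t)$. The history $H_t$ consists of the data of the earlier units and the covariates of unit $t$. Following Li and Zhao (2026), an *adaptive randomization* is any rule with known probabilities $e_t(z)=\mathbb P(Z_t=z\mid H_t)>0$. Our lower bounds concern the following case.

**Definition 1 (Batched $\epsilon$-greedy design).** Let $K=2$ and $0<\epsilon\le1/2$. The $T=Bn$ units arrive in $B$ batches of size $n$. Within a batch, units are assigned independently with common probabilities that depend on the earlier batches and lie in $[\epsilon,1-\epsilon]$. The first batch uses probability $1/2$. The design has *tolerance* $\Delta\ge0$ if it obeys the following rule in every later batch. Whenever both arms have at least $n/4$ observations and their sample means differ by more than $\Delta/\sqrt T$, the arm with the larger mean, called the *leader*, has probability $1-\epsilon$.

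Ordinary $\epsilon$-greedy has tolerance zero.

**Example 1.** Consider Gaussian Thompson sampling with a flat prior and unit working variance, clipped to $[\epsilon,1-\epsilon]$ and run after a uniform first batch. With at least $n/4$ observations per arm, the posterior standard deviation of the difference in means is at most $(8B/T)^{1/2}$. The design thus has tolerance $z_{1-\epsilon}(8B)^{1/2}$, where $z_{1-\epsilon}$ is the standard normal quantile.

### 2.2 Treatment effects and estimators

For fixed weights $\beta=(\beta_1,\ldots,\beta_K)$, let $\tau_t=\sum_z\beta_zY_t(z)$. The estimand is $\tau=T^{-1}\sum_t\tau_t$. Given any predictions $\hat m_t(z)$ computed from $H_t$, put

$$
\hat\tau_t=\sum_z\beta_z\left[\hat m_t(z)+\frac{\mathbb 1(Z_t=z)}{e_t(z)}\{Y_t-\hat m_t(z)\}\right],\qquad
\hat\tau=\frac1T\sum_t\hat\tau_t,\qquad
\hat V=\frac1{T-1}\sum_t(\hat\tau_t-\hat\tau)^2 .
$$

These are the AIPW estimator and the first of the two variance estimators of Li and Zhao (2026). Their Wald interval is $\hat\tau\pm z_{1-\alpha/2}(\hat V/T)^{1/2}$.

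Let $L_t=\max_z|Y_t(z)|$. Let $M_t$ be the maximum of $|\hat m_t(z)|$, and $\underline e_t$ the minimum of $e_t(z)$, over all arms and possible histories. Define

$$
\psi=T^{-2}\sum_{t=1}^T(L_t+M_t)^4/\underline e_t^{\,3}.
$$

When the variance is of order one, $\psi\to0$ is the condition that Li and Zhao (2026, Condition 4) use for variance estimation. It places no restriction on how the design or the predictions react to the data.

### 2.3 Interval procedures

An *interval procedure* is a measurable map from the data and an independent random seed to an interval, possibly empty or unbounded. It may depend on the design in any way. Its *expected length* is the average over the seed for a given data set. Its *coverage* is the probability, over the assignments and the seed, that it contains $\tau$.

## 3 Design-based inference by forward intersection

### 3.1 Construction

Fix a grid $0=v_0<v_1<\cdots<v_J$, with increments $d_j=v_j-v_{j-1}$, and lengths $0<\ell_1\le\cdots\le\ell_J<\infty$. We want an interval of expected length $\ell_j/\sqrt T$ when $\hat V$ falls between $v_{j-1}$ and $v_j$.

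The boundaries $b_1,\ldots,b_J$ are computed backward. Set $b_J=\ell_J/2$ and $u_J(x)=\mathbb 1(|x|\le b_J)$. For $j=J-1,\ldots,1$, set

$$
u_j(x)=\mathbb 1(|x|\le b_j)\,(u_{j+1}*\phi_{d_{j+1}})(x),\qquad\text{where } b_j\in(0,\infty]\text{ solves }\int u_j=\ell_j. \tag{1}
$$

The solution exists and is unique, because the convolution is positive and has integral $\ell_{j+1}\ge\ell_j$. By the Markov property,

$$
u_j(x)=\mathbb P\{|x+W(v_i-v_j)|\le b_i\text{ for all }i\ge j\}. \tag{2}
$$

Define

$$
\gamma=\gamma(v,\ell)=\mathbb P\{|W(v_j)|\le b_j\text{ for all }j=1,\ldots,J\}.
$$

**Definition 2 (Forward intersection interval).** Simulate a Brownian motion $\tilde W$ independently of the data, and report

$$
\mathcal I=\Big\{\tau_0:\ \big|\sqrt T(\hat\tau-\tau_0)+\tilde W(v_j-\hat V)\big|\le b_j\ \text{ for all } j\ge1\text{ with }v_j\ge\hat V\Big\}.
$$

If $\hat V>v_J$, there is no constraint and $\mathcal I=\mathbb R$.

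### 3.2 Length and coverage

**Theorem 1.** Assume any adaptive randomization, any adaptive predictions, and any finite population.

(i) If $\hat V\le v_J$ and $j\ge1$ is the smallest index with $\hat V\le v_j$, then $\mathcal I$ has expected length $\ell_j/\sqrt T$.

(ii) $\mathbb P(\tau\in\mathcal I)\ge\gamma-C\psi^{1/8}$, where $C$ depends only on the grid and $\beta$.

To use Theorem 1, choose in advance a grid that spans the plausible values of $\hat V$. Then take $\ell_j=2c\sqrt{v_j}$ and increase $c$ until $\gamma=1-\alpha$. Each evaluation of $\gamma$ needs $J$ one-dimensional convolutions.

Neither variance convergence nor a lower bound on the variance is required. The true conditional variance is not identified, and the proof accounts for the resulting upward bias of $\hat V$.

## 4 Optimality under the $\epsilon$-greedy design

Throughout this section $K=2$, $\tau_t=Y_t(2)-Y_t(1)$, and $\hat V$ is computed with $\hat m_t=0$. The last choice only fixes the yardstick for length. Competing procedures may use any estimator or outcome model.

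### 4.1 A bound for all interval procedures

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Fix a grid, lengths, and $\eta\in(0,1)$, and let $Q$ be the smallest integer that is at least $\max(2,J,v_J,1/\min_jd_j,1/\eta)$. Assume the design in Definition 1 with

$$
B\ge Q^{C_0},\qquad\epsilon\le Q^{-C_0},\qquad n\ge\epsilon^{-2},\qquad\Delta\le\epsilon^2 .
$$

Consider any interval procedure whose expected length is at most $\ell_j/\sqrt T$ whenever $\hat V\le v_j$, for $j=1,\ldots,J$. Then there is a finite population with $T^{-1}\sum_tL_t^4\le B\epsilon$ on which its coverage is at most $\gamma+\eta$.

These populations have $\psi\le1/(n\epsilon^2)$, so Theorem 1 applies to them as $n\to\infty$. The bound does not rely on outliers or on a failure of overlap.

The construction gives arm 2 noisy outcomes. Variance accumulates quickly while arm 1 leads, because these outcomes then carry weight $1/\epsilon$. It almost stops accumulating once arm 2 takes the lead for good. The population uses this switch to stop the estimation error at an unfavorable moment.

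Fixed potential outcomes cannot react to the error, and the analyst sees everything that the algorithm sees. The population therefore stores an instruction, "continue" or "stop", for every possible value of the running estimate, one instruction per batch. It lowers the leader's mean in small steps, so that the lead changes hands in the batch corresponding to the actual value. That instruction is observed on almost all units of the batch and takes effect. The others are observed on only a fraction $\epsilon$ of their units and are lost in noise.

### 4.2 Minimax coverage

Let $\mathcal P$ be the class of populations with $T^{-1}\sum_tL_t^4\le1$. A *length profile* is a continuous, positive, nondecreasing function $\ell(\cdot)$ on a finite range $[0,\bar v]$. For a given design, define

$$
\mathcal M(\ell)=\sup_{\text{procedures}}\ \inf_{\mathcal P}\ \text{coverage},
$$

where the supremum is over procedures whose expected length is at most $\ell(\hat V)/\sqrt T$ whenever $\hat V\le\bar v$. Let $\Gamma(\ell)$ be the infimum of $\gamma$ over all finite grids in $(0,\bar v]$, with $\ell_j=\ell(v_j)$.

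**Theorem 3.** Fix a length profile.

(i) For every sequence of adaptive randomizations whose probabilities are all at least $\epsilon$, with $T\epsilon^3\to\infty$, we have $\liminf\mathcal M(\ell)\ge\Gamma(\ell)$. Forward intersection intervals come arbitrarily close to this bound.

(ii) For designs in Definition 1 with tolerance zero, $\epsilon\to0$, $B\to\infty$, $B\le1/\epsilon$, and $T\epsilon^3\to\infty$, we have $\mathcal M(\ell)\to\Gamma(\ell)$.

In the limit of part (ii), knowing that the algorithm is $\epsilon$-greedy is worth nothing beyond knowing the realized probabilities. Even so, confidence sequences are not optimal. A sequence of half-width $\ell(\hat V)/(2\sqrt T)$, calibrated by Brownian boundary crossing, has the guarantee on the left below.

**Proposition 1.** For every length profile,
$$\mathbb P\{|W(v)|\le\ell(v)/2\text{ for all }v\le\bar v\}<\Gamma(\ell).$$

### 4.3 The price of adaptivity

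We now compare with the Wald length. Define $\mathcal M_c$ like $\mathcal M(\ell)$, but require expected length at most $2c\{\max(\hat V,1)/T\}^{1/2}$ for every data set.

**Theorem 4.** Fix $a>0$. For each small $\epsilon$, take a design in Definition 1 with tolerance zero and $\epsilon^{-1/2}\le B\le\epsilon^{-1}$, and let $c=a\{2\log\log(1/\epsilon)\}^{1/2}$. Then

$$
\lim_{\epsilon\to0}\ \liminf_{n\to\infty}\mathcal M_c=\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\mathcal M_c=\min(a,1).
$$

Thus the smallest critical value compatible with coverage $1-\alpha$ is asymptotic to $(1-\alpha)\{2\log\log(1/\epsilon)\}^{1/2}$. The factor $1-\alpha$ appears because a procedure may spend its error probability on short or empty intervals.

The next result allows any tolerance, and so includes Example 1. In exchange, the scale of the outcomes may be large.

**Corollary 1.** Fix $c>0$ and $\eta\in(0,1)$. There are $B_*$ and $\epsilon_*$ such that the following holds for every design in Definition 1 with $B\ge B_*$, $\epsilon\le\epsilon_*$, and $n\ge\epsilon^{-2}$. Every procedure whose expected length is always at most $2c(\hat V/T)^{1/2}$ has coverage at most $\eta$ on some population with
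$$T^{-1}\sum_tL_t^4\le B\epsilon\max(1,\Delta/\epsilon^2)^4.$$

Corollary 1 applies to the Wald interval itself. It also applies to any interval, of at most a fixed multiple of that length, obtained by reweighting, debiasing, or simulating the algorithm.

## 5 Discussion

Variance convergence cannot be removed from design-based Wald theory by a better proof or a better estimator. Without it, Theorems 1 and 2 identify the worst-case trade-off between length and coverage, and a standard bandit algorithm already realizes the worst case.

These are minimax statements, and the penalty grows very slowly. When variance convergence is credible, the Wald interval remains preferable. Our interval is randomized and can be empty. Its guarantee uses $\hat V$, and we have not proved it for the second, residual-based variance estimator of Li and Zhao (2026).

Three questions remain open. We have not determined the exact constant at a fixed $\epsilon$, where variance never quite stops accumulating. The lower bound uses batches and does not cover updating after every unit. Finally, it does not cover Thompson sampling with an estimated outcome variance.

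# Supplementary Material

Section S1 studies the Brownian problem. Sections S2 and S3 prove Theorems 1 and 2, and Section S4 proves the remaining results.

**Useful facts.** We use two classical results.

- *Skorokhod embedding* (see Hall and Heyde, 1980, Appendix I). If $X$ has mean zero and a finite fourth moment, there is a stopping time $\sigma$, possibly using independent randomization, such that $W(\sigma)$ has the law of $X$, $\mathbb E\sigma=\mathbb EX^2$, and $\mathbb E\sigma^2\le C\,\mathbb EX^4$ with $C$ absolute.
- *Anderson's inequality* (Anderson, 1955). If $X$ is a centered Gaussian vector, $X'$ is independent of $X$, and $\mathcal K$ is symmetric and convex, then $\mathbb P(X+X'\in\mathcal K)\le\mathbb P(X\in\mathcal K)$.

## S1 Lemmas

Let $U_1,\ldots,U_J$ be independent uniform variables on $[0,1]$, independent of $W$. A *stopping index* is a stopping time with values in $\{1,\ldots,J\}$ for the sequence $(W(v_j),U_j)$.

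**Lemma S1.** Fix a grid and lengths.

(i) There are constants $\lambda_j\in[0,v_1^{-1/2}]$ and even functions $\varrho_j:\mathbb R\to[0,1]$, nondecreasing in $|x|$ and with $\varrho_J=1$, such that
$$\kappa=\min\{j:U_j\le\varrho_j(W(v_j))\}$$
satisfies, for all integrable $f_j:\mathbb R\to[0,1]$,
$$
\mathbb Ef_\kappa(W(v_\kappa))\le\gamma+\sum_{j}\lambda_j\Big(\int f_j-\ell_j\Big).
$$

(ii) Every stopping index $\kappa'$ satisfies $\mathbb Eu_{\kappa'}(W(v_{\kappa'}))\ge\gamma$.

(iii) If $a\ge1$ and another sequence of lengths satisfies $\ell'_j\le a\ell_j$ for all $j$, then $\gamma(v,\ell')\le a\gamma(v,\ell)$.

**Proof.** (i) Starting from $p_1=\phi_{v_1}$, define
$$
\lambda_j=p_j(b_j),\qquad q_j=(p_j-\lambda_j)_+,\qquad p_{j+1}=q_j*\phi_{d_{j+1}},
$$
with $\lambda_j=0$ if $b_j=\infty$. Convolution preserves symmetry and unimodality, so each $p_j$ is even and nonincreasing in $|x|$. Also $p_j\le\phi_{v_j}\le v_1^{-1/2}$.

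It follows that $p_j=\lambda_j+q_j$ on $[-b_j,b_j]$ and that $q_j$ vanishes elsewhere. By (1), for $j<J$,
$$
\int p_ju_j=\lambda_j\ell_j+\int q_j\,(u_{j+1}*\phi_{d_{j+1}})=\lambda_j\ell_j+\int p_{j+1}u_{j+1}.
$$
Moreover $\int p_Ju_J=\lambda_J\ell_J+\int q_J$, and $\gamma=\int p_1u_1$ by (2). Hence $\gamma=\sum_j\lambda_j\ell_j+\int q_J$.

For $j<J$, put $\varrho_j=\min(1,\lambda_j/p_j)$, with $0/0=1$. By induction, $p_j$ is the subdensity of $W(v_j)$ on $\{\kappa\ge j\}$. On $\{\kappa=j\}$ the subdensity is $\min(p_j,\lambda_j)$ if $j<J$, and it is $p_J\le\lambda_J+q_J$ if $j=J$. Therefore
$$\mathbb Ef_\kappa(W(v_\kappa))\le\sum_j\lambda_j\int f_j+\int q_J,$$
which is the claim.

(ii) By (2) and the Markov property, the expectation equals $\mathbb P\{|W(v_i)|\le b_i\text{ for all }i\ge\kappa'\}$, which is at least $\gamma$.

(iii) Let $u'_j$ be the functions (1) for $\ell'$. Apply (i) for $\ell$ to $f_j=u'_j/a$, and then (ii) for $\ell'$. ∎

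**Lemma S2.** For $\eta\in(0,1)$ there is $J_0$ such that, for $J\ge J_0$, $c>0$, $v_j=J^{j-1}$, and $\ell_j=2c\sqrt{v_j}$,
$$
\gamma\le\frac{c}{(1-\eta)\sqrt{2\log J}}+\eta .
$$

**Proof.** Put $r=\sqrt{2\log J}$, $\lambda=1/\{2(1-\eta)rJ\}$, and $X_j=W(v_j)/\sqrt{v_j}$. Define a stopping index $\kappa'$ recursively. Let $\tilde p_j$ be the subdensity of $X_j$ on $\{\kappa'\ge j\}$, and stop at $j<J$ with probability $\min\{1,\lambda/\tilde p_j(X_j)\}$. The stopped subdensity is $\min(\tilde p_j,\lambda)$. Lemma S1(ii) then gives
$$\gamma\le2c\lambda(J-1)+\mathbb P(\kappa'=J).$$
It remains to show that $\mathbb P(\kappa'=J)\le\eta$ for large $J$.

Suppose otherwise. On $\{\kappa'\ge j\}$ with $j\ge2$, we have $\lambda<\tilde p_{j-1}(X_{j-1})\le\phi_1(X_{j-1})$, so $|X_{j-1}|\le2r$. Given the past, $X_j\sim\mathcal N(X_{j-1}/\sqrt J,\,1-1/J)$. Since $r^2/\sqrt J\to0$, this density is at least $\phi_1/2$ on $[-r,r]$. Thus $\tilde p_j\ge\eta\phi_1/2$ there, and the same bound is immediate for $j=1$.

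For large $J$, it follows that $\tilde p_j\ge\lambda$ on $|x|\le(1-\eta)r$, because $\phi_1\{(1-\eta)r\}$ has order $J^{-(1-\eta)^2}$. Each step $j<J$ therefore stops mass at least $2(1-\eta)r\lambda=1/J$. This leaves $\mathbb P(\kappa'=J)\le1/J\le\eta$, a contradiction. ∎

## S2 Proof of Theorem 1

**Part (i).** By Fubini's theorem and (2), $\sqrt T$ times the expected length equals
$$\int\mathbb Eu_j\{x+\tilde W(v_j-\hat V)\}\,dx=\int u_j=\ell_j.$$

**Part (ii).** If $\psi=0$, then $\hat\tau=\tau$ and $\hat V=0$, so the coverage is $\gamma$. Assume $\psi>0$.

The variables $D_t=T^{-1/2}(\hat\tau_t-\tau_t)$ are martingale differences with sum $\sqrt T(\hat\tau-\tau)$. Put $g_t=(L_t+M_t)^2/\underline e_t$ and $\bar g=T^{-1}\sum_tg_t$. Then
$$
\mathbb E(D_t^2\mid H_t)\le Cg_t/T,\qquad D_t^2\le Cg_t/(T\underline e_t),\qquad\bar g^2\le T^{-1}\sum_tg_t^2\le T\psi .
$$
In particular, $\sum_t\mathbb ED_t^4\le C\psi$.

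Construct the experiment on a Brownian motion as follows. At step $t$, embed the conditional law of $D_t$ given $H_t$ in the next stretch of $W$, using time $\sigma_t$. Then draw $Z_t$ from its conditional law given $H_t$ and $D_t$. All auxiliary random variables are independent of $W$ and are included in the initial $\sigma$-field.

The total $\varsigma=\sum_t\sigma_t$ is a stopping time, the data are determined by time $\varsigma$, and $W(\varsigma)=\sqrt T(\hat\tau-\tau)$. By the strong Markov property, we may take $\tilde W(u)=W(\varsigma+u)-W(\varsigma)$. Then $\tau\in\mathcal I$ exactly when
$$
|W(\varsigma+v_j-\hat V)|\le b_j\quad\text{for all }j\text{ with }v_j\ge\hat V. \tag{S1}
$$

Let $S=(T-1)^{-1}\sum_t(\tau_t-\tau)^2$, which is not random. Expanding the square gives
$$
\hat V=S+\frac T{T-1}\Big\{\sum_tD_t^2-\frac1T\Big(\sum_tD_t\Big)^2+\frac2{\sqrt T}\sum_tD_t(\tau_t-\tau)\Big\}.
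$$
We bound the terms in turn.

- The martingale $\sum_t(D_t^2-\sigma_t)$ has variance at most $C\psi$.
- Both $T^{-1}\sum_tD_t^2$ and $T^{-1}(\sum_tD_t)^2$ have mean at most $C\bar g/T\le C\sqrt\psi$.
- Since $(\tau_t-\tau)^2\le C(g_t+\bar g)$, the cross term has mean zero and variance at most $CT^{-2}\sum_tg_t(g_t+\bar g)\le C\psi$.

Hence $\mathbb E|\hat V-S-\varsigma|\le C\sqrt\psi$.

Put $r=\psi^{1/8}$ and $w_j=(v_j-S)_+$. Except with probability $Cr$, we have $|\hat V-S-\varsigma|\le r^3$. Each time argument in (S1) is then within $r^3$ of $w_j$. By Kolmogorov's maximal inequality, except with further probability $2Jr$, the process $W$ stays within $r$ of $W(w_j)$ on all these neighborhoods. Thus
$$
\mathbb P(\tau\in\mathcal I)\ge\mathbb P\{|W(w_j)|\le b_j-r\text{ for all }j\}-Cr .
$$

The vector $(W(v_j))_j$ is the sum of $(W(\min(v_j,S)))_j$ and an independent copy of $(W(w_j))_j$. By Anderson's inequality, the last probability is at least
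$$\mathbb P\{|W(v_j)|\le b_j-r\text{ for all }j\}\ge\gamma-2Jr\,v_1^{-1/2}.\qquad∎$$

## S3 Proof of Theorem 2

### S3.1 Conventions

It suffices to prove the bound $\gamma+C\eta$, with $C$ absolute, when the length restriction holds whenever $\hat V\le(1+\eta)v_j$. Indeed, we can apply that version to the grid $v/(1+\eta)$. By Brownian scaling and Lemma S1(iii), this multiplies $\gamma$ by at most $(1+\eta)^{1/2}$. We then divide $\eta$ by a constant. Both changes alter $Q$ by a bounded factor.

Write $a\lesssim b$ if $a\le Q^Cb$ for an absolute constant $C$. Call a random variable *small* if its mean absolute value is $\lesssim\epsilon^{1/4}$. We take $C_0$ so large that each of the quantities shown below to be $\lesssim\epsilon^{1/16}$ is at most $Q^{-3}\le\eta$. Set
$$
\Theta=Q^3,\qquad\delta=Q^{-3},\qquad G=3J\Theta,\qquad N=G/\delta,\qquad h_j=4Gj .
$$

After batch 1 come rounds $j=1,\ldots,J-1$. Round $j$ consists of *probe* batch $j$, *sweep* batches $i=0,\ldots,N$, and one *reset* batch. Probe batch $J$ follows the last round. These $B_0=2+(J-1)(N+3)\lesssim1$ batches are called *active*. All potential outcomes in later batches are zero.

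### S3.2 A noiseless program

We first describe a deterministic version of the algorithm. Arm $z$ has a count $k_z$, a sum $\Sigma_z$, and a mean $\Sigma_z/k_z$. After batch 1,
$$k_1=k_2=1/2,\qquad\Sigma_1=0,\qquad\Sigma_2=-h_1/2.$$
Each later batch specifies a *shift* for each arm. The arm with the larger mean leads. Its count increases by one, and its sum increases by its shift. In addition, probe $j$ adds an input $x_j$ to $\Sigma_2$ if arm 1 leads. Write $s_j=x_1+\cdots+x_j$.

Every sweep batch carries an instruction, "continue" or "stop", which is *executed* if arm 1 leads that batch. A path is *running* if it has executed no "stop". The shifts are defined by their effect on a running path, and unlisted shifts are zero.

- **Probe $j$.** The shift of arm 1 brings its mean to $-h_j$.
- **Sweep batch of round $j$.** The shift of arm 2 is $-h_j-\delta$. The shift of arm 1 brings its mean from $-h_j$ to $-h_j-2G$ under "continue", and to $-h_*$ under "stop".
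- **Reset of round $j$.** The shift of arm 2 makes $\Sigma_2=s_j-h_{j+1}k_2$.

Here $h_*=1+2A$, where $A$ is $h_1$ plus the sum of the absolute values of all these shifts of arm 2.

**Lemma S3.** The shifts do not depend on the inputs and are $\lesssim1$ in absolute value. Suppose that, for each $j<J$, the number $s_j$ lies in $(0,G)$ and is at distance at least $g\in(0,1]$ from $\delta\mathbb Z$. Let $i_j=\lceil s_j/\delta\rceil$. Then:

(i) On a running path, arm 1 leads in the probes and in sweep batch $i_j$ of round $j$. Arm 2 leads in the other sweep batches and in the resets.

(ii) After a "stop" is executed, arm 2 leads in all remaining active batches.

(iii) In each of these batches the leader's mean exceeds the other mean by at least $g/B_0$.

**Proof.** We show by induction that a running path enters probe $j$ with arm 1 leading, with $(k_1,k_2,\Sigma_1)$ free of the inputs, and with $\Sigma_2=s_{j-1}-h_jk_2$. For $j=1$ this holds with margin $h_1$.

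After the probe, arm 1 has mean $-h_j$. Arm 2 has mean $-h_j+\mathcal E/k_2$, where $\mathcal E=\Sigma_2+h_jk_2=s_j$. Each sweep batch led by arm 2 lowers $\mathcal E$ by $\delta$. Hence arm 2 leads in batches $i<i_j$, and arm 1 leads in batch $i_j$. The margins are at least $g/k_2\ge g/B_0$. At that point the count and sum of arm 1 do not depend on $i_j$, so its two possible shifts are constants.

Suppose the instruction is "continue". Through the rest of the sweep, $\mathcal E\ge s_j-G$. Since $k_2\ge1/2$, arm 2 leads by at least $2G+2(s_j-G)=2s_j\ge g$, including at the start of the reset. It has then led exactly $N$ sweep batches. So the counts and $\Sigma_2-s_j$ are constants, and so is the reset shift. After the reset, arm 1 leads by
$$2G-s_j/k_2\ge2(G-s_j)\ge g.$$
This completes the induction.

Suppose the instruction is "stop". From then on $\Sigma_2\ge-A$, so the mean of arm 2 is at least $-2A=1-h_*$. Arm 2 leads by at least one in all remaining active batches.

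Finally, all counts and target means are $\lesssim1$, so the shifts are too. ∎

### S3.3 A random finite population

Draw independent variables
$$\theta_j\sim\mathrm{Unif}[\Theta,2\Theta],\qquad U_j\sim\mathrm{Unif}[0,1],\qquad\xi_t\sim\mathcal N(0,1).$$
With $\varrho_j$ from Lemma S1, sweep batch $i$ of round $j$ carries "stop" if and only if
$$
U_j\le\varrho_j(i\delta-\theta_1-\cdots-\theta_j). \tag{S2}
$$
Give batch 1 the shifts $0$ for arm 1 and $-h_1$ for arm 2. In an active batch with shifts $a_1,a_2$, set $Y_t(z)=a_z\epsilon\sqrt T/n$, and then make two additions:
$$
\begin{aligned}
&\text{in probe } j, &&\text{add }\ \theta_j\sqrt T/n+(\epsilon Bd_j)^{1/2}\xi_t\ \text{ to }Y_t(2);\\
&\text{in every sweep batch,}&&\text{add }\ \epsilon^{5/4}B^{1/2}\xi_t\ \text{ to }Y_t(1).
\end{aligned}
$$
The whole population is drawn before any assignment is made.

An active unit has $\mathbb EL_t^4\lesssim T^2/n^4+\epsilon^2B^2$. Therefore $\mathbb E(T^{-1}\sum_tL_t^4)\lesssim B\epsilon^2$, and
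$$
\mathbb P\Big(T^{-1}\sum_tL_t^4>B\epsilon\Big)\le\eta. \tag{S3}
$$
We will bound the coverage averaged over this random population.

### S3.4 The algorithm follows the program

Generate the assignments from independent uniform variables $R_t$. Call unit $t$ *explored* if $R_t\le\epsilon$. In a batch with a leader, exactly the explored units receive the other arm.

Let $n_j$ be the number of explored units in probe $j$, and let $\bar\xi_j$ be their average of $\xi_t$. Define
$$
\zeta_j=(n_jd_j)^{1/2}\bar\xi_j,\qquad x_j=\theta_j+(n\epsilon/n_j)^{1/2}\zeta_j,\qquad m_j=\zeta_1+\cdots+\zeta_j .
$$
The average of $Y_t(2)$ over those units is then $x_j\sqrt T/n$. If $n_j=0$, let $\zeta_j$ be a fresh $\mathcal N(0,d_j)$ variable and set $x_j=\theta_j$.

The vector $(m_j)$ has the law of $(W(v_j))$ and is independent of $(\theta,U,R)$. Let
$$\kappa=\min\{j:U_j\le\varrho_j(m_j)\},$$
which is the stopping index of Lemma S1(i). Since $n_j$ is binomial with mean $n\epsilon\ge1/\epsilon$, both $x_j-\theta_j-\zeta_j$ and $x_j\{n_j/(n\epsilon)-1\}$ are small. In particular,
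$$
\Theta^{-1}\sum_j\mathbb E|x_j-\theta_j|\le2\eta. \tag{S4}
$$

The *plan* is the sequence of leaders in Lemma S3 for a path that continues in rounds $j<\kappa$ and stops in round $\kappa$ if $\kappa<J$. To define it for all inputs, truncate $i_j$ to $\{1,\ldots,N\}$.

Let $\mathcal D$ be the actual data. Let $\mathcal D'$ be the data obtained from the same random variables with two changes. First, the leaders of the active batches are forced to follow the plan. Second, each executed instruction is set to "stop" if it belongs to round $\kappa$, and to "continue" otherwise. After the active batches, the design runs as usual.

**Lemma S4.** Except with probability $C\eta$, the actual design has the planned leaders and $\mathcal D=\mathcal D'$.

**Proof.** *The inputs.* By (S4), all $s_j$ lie in $(0,G)$ except with probability $2\eta$. Put $g=\epsilon^{1/16}$. Because $s_j$ contains the independent uniform summand $\theta_j$, the probability that some $s_j$ is within $g$ of $\delta\mathbb Z$ is $\lesssim g$.

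*The instructions.* Except with probability $C\eta$, we have $|s_j-\theta_1-\cdots-\theta_j-m_j|\le\delta$ for all $j$. The argument of $\varrho_j$ in (S2) at $i=i_j$ is then within $2\delta$ of $m_j$. That instruction can disagree with the event $\{U_j\le\varrho_j(m_j)\}$ only if $U_j$ lies between the extremes of $\varrho_j$ on $[m_j-2\delta,m_j+2\delta]$.

The function $\varrho_j$ has total variation at most two, and $m_j$ has density at most $v_1^{-1/2}$. This event therefore has probability at most $8\delta v_1^{-1/2}$. The sum over $j$ is at most $8\eta$.

*The sample means.* In $\mathcal D'$, divide the arm counts by $n$ and the arm sums by $\epsilon\sqrt T$. We compare them with the program batch by batch.

- In batch 1, the allocation fraction differs from $1/2$ by a small amount.
- In each later batch, the counts differ from their programmed increments by the explored fraction, which has mean $\epsilon$. The contribution of a shift differs by that fraction times the shift.
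- The noise in a sweep batch contributes a centered Gaussian term with standard deviation at most $\epsilon^{1/4}$.
- Probe $j\le\kappa$ adds $x_jn_j/(n\epsilon)$ to the sum of arm 2, which is $x_j$ plus a small term.
- Probe $j>\kappa$ adds to the sum of arm 2 the amount
$$
\epsilon^{-1}\Big\{(1-n_j/n)\theta_j+(\epsilon d_j/n)^{1/2}\sum_{t\text{ unexplored}}\xi_t\Big\}.
$$

The expression in braces is $\theta_j\ge1$ plus a small term. Except with probability $\eta$, all of these last amounts are therefore nonnegative. They then only favor the planned leader, and we may discard them.

All other discrepancies are small. By Markov's inequality, their total is at most $\epsilon^{1/8}$ except with probability $\eta$. Both arms then have at least $n/4$ observations, and the normalized means differ from those of the program by an amount $\lesssim\epsilon^{1/8}$. By Lemma S3, the planned leader is ahead by at least $g/(2B_0)>\epsilon$.

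An actual sample mean equals $\epsilon B/\sqrt T$ times the normalized mean. The actual gap thus exceeds $\epsilon^2/\sqrt T\ge\Delta/\sqrt T$. By induction over the batches, the design chooses the planned leaders, and $\mathcal D=\mathcal D'$. ∎

### S3.5 The variance estimate and the estimand

Suppose the plan is followed. We have $\hat V\le(T-1)^{-1}\sum_t\hat\tau_t^2$. The explored units of probe $j\le\kappa$ contribute to $T^{-1}\sum_t\hat\tau_t^2$ the amount
$$
\frac1{n\epsilon}\sum_{t\text{ explored}}\big\{\theta_j(n\epsilon)^{-1/2}+d_j^{1/2}\xi_t\big\}^2,
$$
which is $d_j$ plus a small term.

All other contributions are small. Arm 2 in a probe $j>\kappa$ has weight at most two, so its contribution is bounded by a variable with mean $\lesssim\epsilon+1/n$. For the remaining active observations, $Y_t^2\lesssim\epsilon^2T/n^2+\epsilon^{5/2}B\xi_t^2$. Their squared weights are at most $4+\epsilon^{-2}\mathbb 1(R_t\le\epsilon)$, which gives a bound with mean $\lesssim\epsilon/n+\epsilon^{3/2}$. Hence, except with probability $C\eta$,
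$$
\hat V\le(1+\eta)v_\kappa. \tag{S5}
$$

Now consider $\sqrt T\tau$. Each shift contributes $\epsilon$ times its value, up to sign. The noise in each active batch contributes a term with standard deviation $\lesssim\epsilon^{1/2}$. So $\sqrt T\tau-\sum_j\theta_j$ is small.

Define $y_j=x_j$ for $j\le\kappa$ and $y_j=\theta_j$ for $j>\kappa$. Then, except with probability $\eta$,
$$
\Big|\sqrt T\tau-\Big(\sum_jy_j-m_\kappa\Big)\Big|\le\delta. \tag{S6}
$$

### S3.6 The data reveal almost nothing but the stopping index

Obtain $\mathcal D^*$ from $\mathcal D'$ by setting the shift of arm 1 to zero in every sweep batch that the plan gives to arm 2.

Condition on all random variables except the $\xi_t$ in sweep batches. This fixes the plan, $\kappa$, $y$, and $m$. The active parts of $\mathcal D'$ and $\mathcal D^*$ then differ only in the means of independent Gaussian outcomes of explored units. For each such unit, the squared standardized difference is
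$$\lesssim\frac{\epsilon^2T/n^2}{\epsilon^{5/2}B}=\frac1{n\sqrt\epsilon}.$$
The expected number of such units is $\lesssim n\epsilon$.

The total variation distance between two standard Gaussian vectors is at most the distance between their means. The later batches are generated from the active ones by the same rule in both cases. Hence
$$
d_{\rm TV}\{(\mathcal D',\kappa,y,m),\,(\mathcal D^*,\kappa,y,m)\}\lesssim\epsilon^{1/4}. \tag{S7}
$$

Let $\omega$ collect all $R_t$, the residuals $\xi_t-\bar\xi_j$ of the explored probe units, and the $\xi_t$ of all other units. A Gaussian sample mean is independent of its residuals, and the law of $\zeta$ given $R$ does not depend on $R$. So $\theta$, $(U,\zeta)$, and $\omega$ are independent.

We claim that $\mathcal D^*=F(\kappa,y,\omega)$ for a fixed map $F$. Indeed:

- The plan and the executed instructions are determined by $\kappa$ and $y_1,\ldots,y_\kappa$.
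- In probe $j\le\kappa$, the observed outcomes of arm 2 are $y_j\sqrt T/n+(\epsilon Bd_j)^{1/2}(\xi_t-\bar\xi_j)$.
- In probe $j>\kappa$, they are $y_j\sqrt T/n+(\epsilon Bd_j)^{1/2}\xi_t$ for the unexplored units.
- Every other observed outcome involves only a constant shift, an executed instruction, and $\omega$.

Given $(U,\zeta,\omega)$, the vector $y$ is uniform on a translate of $[\Theta,2\Theta]^J$, displaced by at most $|x_j-\theta_j|$ in coordinate $j$. Let $y^*$ be uniform on the original cube and independent of everything else. By (S4),
$$
d_{\rm TV}\{(y,U,\zeta,\omega),\,(y^*,U,\zeta,\omega)\}\le2\eta. \tag{S8}
$$

### S3.7 Completion of the proof

Let $\mathcal J$ be the given procedure. For any data set $\mathcal D_0$, define $\mathcal J_j(\mathcal D_0)$ as follows. If $\hat V(\mathcal D_0)\le(1+\eta)v_j$, it is the set of points within $\delta$ of $\sqrt T\,\mathcal J(\mathcal D_0)$. Otherwise it is empty. Its expected length is at most $\ell_j+2\delta$ for every data set.

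Apply Lemma S4, (S5), and (S6), then (S7), and then (S8). This gives
$$
\mathbb P\{\tau\in\mathcal J(\mathcal D)\}\le\mathbb P\Big\{\sum_iy_i^*-m_\kappa\in\mathcal J_\kappa\big(F(\kappa,y^*,\omega)\big)\Big\}+C\eta .
$$
The variables $y^*$, $\omega$, and the seed are independent of $(m,\kappa)$. The probability on the right therefore equals $\mathbb Ef_\kappa(m_\kappa)$, where
$$
f_j(x)=\mathbb P\Big\{\sum_iy^*_i-x\in\mathcal J_j\big(F(j,y^*,\omega)\big)\Big\}.
$$
By Fubini's theorem, $\int f_j\le\ell_j+2\delta$. Lemma S1(i) then bounds $\mathbb Ef_\kappa(m_\kappa)$ by $\gamma+2\delta Jv_1^{-1/2}\le\gamma+2\eta$.

The coverage averaged over the random population is thus at most $\gamma+C\eta$. By (S3), some realization satisfies the fourth-moment bound and has coverage at most $\gamma+C\eta$, after enlarging $C$. ∎

## S4 Proofs of the remaining results

**Proof of Theorem 3.** (i) Fix $\eta>0$. Choose a grid with $v_J=\bar v$ and $\ell(v_j)\le(1+\eta)\ell(v_{j-1})$ for all $j$. Use Definition 2 with $\ell_j=\ell(v_{j-1})$. By Theorem 1(i), this interval respects the profile. By Lemma S1(iii), its $\gamma$ is at least $\Gamma(\ell)/(1+\eta)$. On $\mathcal P$ we have $\psi\le1/(T\epsilon^3)\to0$. Apply Theorem 1(ii) and let $\eta\to0$.

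(ii) Fix a grid and $\eta$. A procedure that respects the profile satisfies the length restriction of Theorem 2 with $\ell_j=\ell(v_j)$. The other hypotheses hold eventually, since $n\ge T\epsilon$ and $T\epsilon^3\to\infty$. The resulting population lies in $\mathcal P$ because $B\epsilon\le1$. Hence $\limsup\mathcal M(\ell)\le\gamma+\eta$. Take the infimum over grids and $\eta$, and combine with (i). ∎

**Proof of Proposition 1.** Let $q=\mathbb P\{|W(\bar v/2)|\le\ell(\bar v)/2\}<1$. Choose $\eta>0$ with $q\{\ell(0)+2\eta\}\le\ell(0)$. Put
$$
\bar b(v)=\ell(v)/2+\eta\,\mathbb 1(v\le\bar v/2),\qquad f(v,x)=\mathbb P\{|x+W(u)|\le\bar b(v+u)\text{ for all }0\le u\le\bar v-v\}.
$$
For $v>\bar v/2$, we have $\int f(v,x)\,dx\le2\bar b(v)=\ell(v)$. For $v\le\bar v/2$, keeping only the constraints at the two endpoints gives $f(v,x)\le q\,\mathbb 1\{|x|\le\bar b(v)\}$. The integral is again at most $\ell(v)$.

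On any grid, Lemma S1(i) and the Markov property now yield
$$
\gamma\ge\mathbb Ef(v_\kappa,W(v_\kappa))\ge\mathbb P\{|W(v)|\le\bar b(v)\text{ for all }v\le\bar v\}.
$$
The right side does not depend on the grid, so it is a lower bound for $\Gamma(\ell)$. It is strictly larger than the same probability with $\ell/2$ in place of $\bar b$, because Wiener measure has full support. ∎

**Proof of Theorem 4.** *Achievability.* Take $\ell(v)=2c\max(v,1)^{1/2}$ on $[0,\epsilon^{-2}]$. If $a>1$, Proposition 1 and the law of the iterated logarithm give $\Gamma(\ell)\to1$ as $\epsilon\to0$. If $a\le1$, compare with any $a'>1$ using Lemma S1(iii) to get $\liminf\Gamma(\ell)\ge a/a'$. Thus $\liminf\Gamma(\ell)\ge\min(a,1)$.

Use the intervals of Theorem 3(i), but report the empty set when $\hat V>\epsilon^{-2}$. On $\mathcal P$ we have $\mathbb E\hat V\le4/\epsilon$, so this costs at most $4\epsilon$ in coverage. Hence $\liminf_{n\to\infty}\mathcal M_c\ge\Gamma(\ell)-4\epsilon$.

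*Converse.* Take
$$
J=\big\lfloor\log(1/\epsilon)/\{\log\log(1/\epsilon)\}^2\big\rfloor,\qquad v_j=J^{j-1},\qquad\ell_j=2c\sqrt{v_j},\qquad\eta=1/J .
$$
Then $Q\le J^J=\epsilon^{-o(1)}$, so Theorem 2 applies for small $\epsilon$ and all $n\ge\epsilon^{-2}$. Its population lies in $\mathcal P$, and so $\mathcal M_c\le\gamma+1/J$. Since $\log J\sim\log\log(1/\epsilon)$, Lemma S2 gives $\limsup_{\epsilon\to0}\gamma\le a$. The bound $\mathcal M_c\le1$ is trivial. ∎

**Proof of Corollary 1.** By Lemma S2, choose $J$ so that the grid $v_j=J^{j-1}$ with $\ell_j=2c\sqrt{v_j}$ has $\gamma\le\eta/2$. Let $B_*$ and $\epsilon_*$ be the thresholds of Theorem 2 for this grid and $\eta/2$.

Put $s=\max(1,\Delta/\epsilon^2)$ and measure the outcomes in units of $s$. In these units the design has tolerance $\Delta/s\le\epsilon^2$, and the restriction on length is unchanged. Apply Theorem 2 and return to the original units. ∎
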